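# UNCOMPUTABLE OPTIMAL STRATEGIES FOR DETERMINISTIC DECISION PROCESSES WITH UNCERTAIN BERNOULLI REWARDS

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

I. Introduction and Review of Literature

II. A Deterministic Decision Process with Uncertain Bernoulli Rewards

III. Polynomial Equations and the Value of an Observation

IV. Posterior Distributions as a Memory

V. The Selection of an Optimal Alternative

VI. Literature Cited

## I. INTRODUCTION AND REVIEW OF LITERATURE

Suppose that a system moves among finitely many states, and that a decision maker picks one of finitely many alternatives before each transition. The law of motion is known. Each transition pays either a known amount or one of two known amounts, and in the second case the probability of each amount is unknown. The unknown probabilities have independent beta priors, which are revised as rewards are observed. The aim is to maximize the expected sum of rewards, discounted by a factor $\beta$, over an infinite horizon. An alternative must therefore be judged both by what it pays and by what it reveals.

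Howard (6) solved the problem in which nothing is unknown. Silver (13) and Martin (10) introduced prior distributions, and Wolf (16) studied the model just described. Wolf wanted a method for finding the alternative that should govern the next transition. His Theorems 5.6 and 5.7 carry upper and lower bounds through $n$ stages of successive approximation, and certify an alternative when its lower bound reaches the upper bounds of its competitors. They do not say whether a suitable $n$ exists or how large it must be. This leaves the question whether any method always finds an optimal alternative.

When every reward distribution can be sampled at every step, the index theorem of Gittins (4) describes an optimal strategy. Banks and Sundaram (1) showed that switching costs destroy the index property. Guha and Munagala (5) give approximation algorithms for several such variants with independent arms, some of which are NP-hard. Zhang, Johansson and Li (17) study regret when sampling must follow the edges of a graph.

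Undecidability is known for models with richer uncertainty. Madani, Hanks and Condon (9) proved it for partially observed processes, in which a hidden state changes with time. Suilen and Pérez (14) proved it for robust processes whose unknown transition probabilities are coupled across states. They also showed that the robust problem is solvable in polynomial time when the uncertainty is independent across states and alternatives. Leike and Hutter (8) proved that Bayes-optimal behavior is uncomputable under a universal prior, and emphasized the role of ties. None of these results applies to known transitions and independent beta priors on rewards.

This paper shows that the method Wolf sought does not exist. Fix any rational $\beta$ with $0<\beta<1$, and consider only processes with **known deterministic transitions, rational rewards and independent uniform priors**. The following statements are proved.

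1. No algorithm selects an optimal first alternative for every such process. The question whether a given alternative is optimal is $\Pi^0_1$-complete, that is, equivalent to the question whether a given program runs forever.
2. There is a single such process for which no optimal strategy, randomized or not, is computable.
3. Any optimal strategy for that process, used as an oracle, yields optimal alternatives for every process of Wolf's type with rational data.

These statements concern exact optimality. Strategies within any prescribed positive distance of the optimal value remain computable.

Chapter II defines the model. Chapter III expresses polynomial equations in terms of the value of further observations. Its formulas require the same reward to be sampled in many different contexts. The model does not directly allow this, since each uncertain reward belongs to one transition and is always followed by the same state. Chapter IV removes this difficulty by storing the context in the posterior distributions of other rewards. Chapter V proves the results.

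The proof uses the theorem of Davis, Putnam, Robinson and Matiyasevich (3, 11), which van der Meyden and Patra (15), among others, have applied to probabilistic systems. Passing from inseparable sets to uncomputable strategies is a standard device; compare Nachbar and Zame (12) on repeated games.

## II. A DETERMINISTIC DECISION PROCESS WITH UNCERTAIN BERNOULLI REWARDS

### A. The Model

Under alternative $k$, the system moves from state $i$ to state $j$ with known probability $p^k_{i,j}$. It then pays $R^k_{i,j}(1)$ or $R^k_{i,j}(2)$. If these two numbers are equal, the reward is *known*. Otherwise the triple $(i,j,k)$ carries a *coin*, whose two outcomes are called success and failure. Different triples carry different coins, and their success probabilities are independent under the prior.

Let coin $\nu$ have a beta posterior with parameters $(a_\nu,b_\nu)$, and let $\psi$ list all these pairs. Put

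$$t_\nu=a_\nu+b_\nu,\qquad y_\nu=\frac{a_\nu-b_\nu}{t_\nu}.$$

A coin paying $r+w$ on success and $r-w$ on failure has expected reward $r+wy_\nu$. A coin is *fresh* if its parameters are $(1,1)$, which is the uniform distribution. Let $\psi_0$ denote the list in which every coin is fresh.

The expectation of a function after one more observation of coin $\nu$ is

$$P_\nu F(\psi)=\frac{a_\nu}{t_\nu}F(\psi^+)+\frac{b_\nu}{t_\nu}F(\psi^-), \tag{2.1}$$

where $\psi^+$ and $\psi^-$ add one to $a_\nu$ and $b_\nu$, respectively. These operators commute, and $P_\nu y_\nu=y_\nu$.

The value of the system is the unique bounded solution of Wolf's equation (4.10), which may be written

$$v_i(\psi)=\max_k\sum_j p^k_{i,j}\left[\bar R^k_{i,j}(\psi)+\beta P^k_{i,j}v_j(\psi)\right]. \tag{2.2}$$

Here $\bar R^k_{i,j}$ is the expected reward. The operator $P^k_{i,j}$ is (2.1) for the coin on that triple, or the identity if the reward is known.

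An alternative is *optimal* at the generalized state $(i,\psi)$ if it attains the maximum. A strategy, which may randomize and use the whole history, is *optimal* if it attains the value from the initial generalized state. By the standard theory of discounted programming (2), this happens exactly when it uses only optimal alternatives with probability one.

If all rewards are bounded in absolute value by $R^*$, then $n$ iterations of (2.2), starting from zero, give each term of the maximum with error at most

$$\frac{\beta^nR^*}{1-\beta}. \tag{2.3}$$

Call a process *rational* if all its data are rational. For such a process, whenever one alternative is strictly better than another, a finite calculation will show it.

Call a process *elementary* if it is rational, every $p^k_{i,j}$ is zero or one, and every prior is uniform.

### B. A Weighted Form of the Model

It is convenient to let the discount vary from one transition to another. Let $0<\delta\le 1/2$. A *weighted graph* is a finite directed graph, with parallel arcs allowed, which has the following properties.

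- Every state has an outgoing arc.
- Every arc has a known reward or a coin of its own with a uniform prior. All rewards lie in $[-2,2]$.
- Every arc has weight $1$, $\delta$ or $\delta^2$.
- No walk contains five consecutive arcs of weight $1$.

The alternatives are the outgoing arcs. Each reward is multiplied by the product of the weights of the arcs used before it. The value satisfies

$$V_i=\max_{\alpha:\,i\to j}\left\{\bar R_\alpha+\operatorname{weight}(\alpha)\,P_\alpha V_j\right\},\qquad |V_i|\le\frac{2\cdot5}{1-\delta}\le20. \tag{2.4}$$

**Theorem 2.1.** Let $\beta$ be rational and let $\delta=\beta^m\le1/2$ for an integer $m\ge5$. A weighted graph with rational rewards can be converted into an elementary process with discount factor $\beta$ and the same optimal alternatives. The added states have only one alternative each.

**Proof.** Let $h(i)\le4$ be the greatest length of a walk from $i$ using only arcs of weight $1$. Replace an arc $i\to j$ of weight $\delta^s$, $s=0,1,2$, by a path of $ms+h(i)-h(j)$ transitions. This length is positive: if $s=0$ then $h(i)>h(j)$, and otherwise $ms\ge5$.

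Give the first transition the original reward multiplied by $\beta^{h(i)}$, and give the others reward zero. Substitution shows that $v_i=\beta^{h(i)}V_i$ solves (2.2) at the original states. The values of all alternatives at $i$ are multiplied by the same positive number. Q.E.D.

The next estimate is of the kind sought in Wolf's Theorem 5.3. The order $1/t$ is familiar from Kolter and Ng (7).

**Theorem 2.2.** In a weighted graph, let $\psi'$ result from $\psi$ by one observation of a coin whose parameters in $\psi$ have sum $t$. Then for every state $i$,

$$|V_i(\psi')-V_i(\psi)|\le 32/t. \tag{2.5}$$

**Proof.** The return of a strategy is the expected weighted sum of the posterior mean rewards of the arcs it uses. In this sum, replace the posterior mean of the given coin by its mean under $\psi$, held constant. Observations of that coin now serve only as an independent randomizing device. The modified problem therefore has the same optimal value from $\psi$ and from $\psi'$.

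From either starting point, the replacement changes the mean at the $n$th future use of the coin by at most $4n/t$. That use has weight at most $\delta^{n-1}$, since every cycle contains an arc of weight at most $\delta$. Each return is thus changed by at most $\sum_{n\ge1}4n\delta^{n-1}/t\le16/t$. Q.E.D.

From now on, the constants in $O(\cdot)$ are absolute. They do not depend on the graph, on $\psi$ or on $\delta$. It is assumed that $\delta\le\delta_0$, where $\delta_0$ is a fixed positive rational small enough for the finitely many comparisons made in Chapter IV.

## III. POLYNOMIAL EQUATIONS AND THE VALUE OF AN OBSERVATION

Consider coins $0,1,\dots,d$ with positive integer parameters. They will be called *data coins*. A coin is *balanced* if $a_\nu=b_\nu$.

Let $\mathcal F$ be the smallest class of functions of their parameters which contains $y_0,\dots,y_d$ and is closed under sums, differences, the operators $P_\nu$, and the positive part $F^+=\max(F,0)$. It is then also closed under absolute values, finite minima and integer multiples. Although multiplication is not among these operations, the class can test any polynomial equation.

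**Theorem 3.1.** Let $Q(a_1,\dots,a_d)$ be a polynomial with integer coefficients, and let $r\ge1$ bound the degree of $Q^2$ in each variable. One can construct a nonnegative $F\in\mathcal F$ which is positive exactly when all the data coins are balanced and

$$Q(a_1,\dots,a_d)=0,\qquad 2a_0+1>(r+1)(2a_\nu+1)\quad(\nu=1,\dots,d). \tag{3.1}$$

**Proof.** Put $u_\nu=P_\nu|y_\nu|-|y_\nu|$. If $a_\nu\ne b_\nu$, one observation cannot strictly reverse the sign of $y_\nu$, so $P_\nu y_\nu=y_\nu$ gives $u_\nu=0$. If $a_\nu=b_\nu$, either outcome makes $|y_\nu|$ equal to $1/(2a_\nu+1)$. Hence

$$u_\nu=\begin{cases}1/(2a_\nu+1),&a_\nu=b_\nu,\\0,&a_\nu\ne b_\nu.\end{cases} \tag{3.2}$$

The function $u=\min(u_0,\dots,u_d)$ vanishes unless all the data coins are balanced.

A coin with parameters $(a,a)$ is balanced after $2n$ further observations with probability

$$w_n(a)=\binom{2n}{n}\frac{[a(a+1)\cdots(a+n-1)]^2}{2a(2a+1)\cdots(2a+2n-1)}
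=\binom{2n}{n}2^{-n}\prod_{l=0}^{n-1}\frac{a+l}{2a+2l+1}, \tag{3.3}$$

where $w_0=1$. For $n\ge1$, the rational function $w_n$ has a pole at $a=\frac12-n$, and none of $w_0,\dots,w_{n-1}$ does. These functions are therefore linearly independent.

Let $\Pi(a)=\prod_{l=0}^{r-1}(2a+2l+1)$. Then $\Pi w_0,\dots,\Pi w_r$ are $r+1$ independent polynomials of degree at most $r$, so they form a basis of the rational polynomials of degree at most $r$. Taking products and clearing denominators, one finds integers $c_n$, indexed by $n\in\{0,\dots,r\}^d$, and an integer $c>0$ such that

$$\sum_n c_n\prod_{\nu=1}^d w_{n_\nu}(a_\nu)=\frac{c\,(1-Q^2)}{\prod_{\nu=1}^d\Pi(a_\nu)}. \tag{3.4}$$

Define

$$\Phi=\sum_n c_nP_1^{2n_1}\cdots P_d^{2n_d}u,$$

$$F=\Big[\min\big\{\Phi,\ u_0,\ u_1-(r+1)u_0,\ \dots,\ u_d-(r+1)u_0\big\}\Big]^+. \tag{3.5}$$

By (3.2), the entries after $\Phi$ are all positive exactly when all the data coins are balanced and the inequalities in (3.1) hold. Assume this. Then $a_0\ge a_\nu+r$ for each $\nu\ge1$. Thus $u=1/(2a_0+1)$ at every balanced point occurring in the expectations which define $\Phi$. By (3.3) and (3.4),

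$$\Phi=\frac{c\,(1-Q^2)}{(2a_0+1)\prod_{\nu=1}^d\Pi(a_\nu)}.$$

Since $Q$ takes integer values, this is positive exactly when $Q=0$. Q.E.D.

## IV. POSTERIOR DISTRIBUTIONS AS A MEMORY

This chapter realizes each member of $\mathcal F$, up to a positive factor, as the difference between two values in a weighted graph. The equality must be exact. Estimates will be used only to determine which arcs are optimal.

Graphs will be specified by their equations (2.4). Each term of a maximum is an arc, and the coefficient of $V$ in that term is its weight. A reward $r+wy_\nu$ accompanied by $P_\nu$ denotes a coin paying $r\pm w$. The term $0$ denotes an arc to an absorbing state $\Omega$. Both that arc and the loop at $\Omega$ have reward zero and weight $\delta$.

### A. A Cell

A *cell* has five states $A,B,C,D,Z$ and three coins, called the key $K$, the lock $L$ and the guard $G$. It has exits to two states $J$ and $N$ outside the cell. Put

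$$\sigma=\frac1{100},\qquad \kappa=\frac\delta2\left(\frac1{12}+\frac\sigma2\right),\qquad \mu=\frac{\delta\sigma}{24}.$$

The equations of the cell are

$$\begin{aligned}
V_A&=\sigma y_K+P_KV_B,\\
V_B&=\max\{\delta^2V_J,\ -\tfrac18+V_C\},\\
V_C&=\sigma y_L+P_LV_D,\\
V_D&=\max\{\delta^2V_N,\ y_G-\kappa+\delta P_GV_Z\},\\
V_Z&=\max\{0,\ -\tfrac18+V_A\}.
\end{aligned} \tag{4.1}$$

Whatever the rest of the graph may be, both exit terms are at most $20\delta^2$ in absolute value.

A decision maker who circles the cell for a long time may become almost indifferent between continuing and stopping. An arbitrarily small influence from outside could then change the decision. The guard prevents any such influence: continuing at $Z$ is worthwhile only when the guard is so favorable that neither exit will be used on the next circuit.

**Theorem 4.1.** Let $\phi$ be the unique bounded function of the parameters of $K,L,G$ which satisfies

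$$\phi=\max\{0,\ y_G-\tfrac14-\kappa+\sigma(y_K+y_L)+\delta P_KP_LP_G\phi\}. \tag{4.2}$$

In any weighted graph containing the cell, $V_Z=\phi$ at every $\psi$.

**Proof.** Equation (4.2) is a contraction, and its solution satisfies $0\le\phi\le2$. Regard the actual functions $V_J$ and $V_N$ as given. Successive substitution in (4.1) yields an equation $V_Z=\mathcal TV_Z$, where $\mathcal T$ is a contraction of modulus $\delta$. It suffices to show that $\mathcal T\phi=\phi$.

Put $\phi$ in place of $V_Z$ in the fourth line of (4.1), and calculate the resulting values at $D,C,B,A,Z$. The operators $P_K$ and $P_L$ leave $y_G$ unchanged, so two cases can be treated separately.

Suppose $y_G\ge1/5$. The second term at $D$ is at least $1/5-\kappa$. The second term at $B$ is then at least $1/5-\kappa-\sigma-1/8=0.065-\kappa$. Both exceed the exit terms. With the exits omitted, substitution gives precisely the right side of (4.2).

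Suppose $y_G<1/5$. The value at $D$ is at most $1/5+O(\delta)$, and the value at $B$ is at most $1/5+\sigma-1/8+O(\delta)$. The second term at $Z$ is therefore at most

$$\tfrac15+2\sigma-\tfrac14+O(\delta)=-0.03+O(\delta)<0.$$

The same bound applies to the second term of (4.2). Hence $\mathcal T\phi=0=\phi$. Q.E.D.

Four conditions of a cell will be needed. The guard is fresh in each of them.

| Condition | Key | Lock | $(y_K,y_L)$ |
|---|---|---|---|
| fresh | $(1,1)$ | $(1,1)$ | $(0,0)$ |
| set | $(2,1)$ | $(1,1)$ | $(1/3,0)$ |
| failed | $(1,2)$ | $(1,1)$ | $(-1/3,0)$ |
| used | $(2,1)$ | $(1,2)$ | $(1/3,-1/3)$ |

Call a cell *quiet* if it is fresh, failed or used. In the next theorem, the parameters of all coins outside the cell are arbitrary and are held fixed.

**Theorem 4.2.** There is a number $c^*=\mu+O(\delta^2)$, depending only on $\delta$, such that

$$V_C(\text{set})=c^*+\tfrac12\delta^2V_N(\text{used}), \tag{4.3}$$

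$$V_C\le20\delta^2\quad\text{if the cell is quiet}, \tag{4.4}$$

$$V_A(\text{fresh})=\tfrac12\delta^2\left[V_J(\text{set})+V_J(\text{failed})\right]. \tag{4.5}$$

**Proof.** Let the guard be fresh. A failure of the guard gives $y_G=-1/3$ and $\phi=0$. A success gives $y_G=1/3$ and $\phi=1/12+\sigma(y_K+y_L)+O(\delta)$. By Theorem 4.1, the second term at $D$ is thus

$$-\kappa+\delta P_G\phi=12\mu\left(y_K+y_L-\tfrac12\right)+O(\delta^2). \tag{4.6}$$

When key and lock both have parameters $(2,1)$, this is a number $2c^*=2\mu+O(\delta^2)$ depending only on $\delta$, and it exceeds the exit term. When $y_K+y_L\le1/3$, it is at most $-2\mu+O(\delta^2)$, so the exit is chosen.

Start at $C$ with the cell set. The expected reward of the lock is zero. A success leads to the value $2c^*$, and a failure leads to the exit with the cell used. Each has probability $1/2$, which proves (4.3).

Start at $C$ with the cell quiet. The expected reward of the lock is at most zero. After either outcome, $y_K+y_L\le1/3$, so the exit is chosen. This proves (4.4).

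Finally, start at $A$ with the cell fresh. The expected reward of the key is zero, and the system reaches $B$ with the cell set or failed, each with probability $1/2$. By (4.3) and (4.4), the second term at $B$ is at most $-1/8+O(\delta)$. The exit is chosen in both cases, which proves (4.5). Q.E.D.

### B. A Network of Cells

Add to the indices of the data coins a blank label $*$, with $y_*=0$ and $P_*$ the identity. A *network* is a finite acyclic collection of nodes. One node is terminal. Every other node $x$ has an ordered pair of successors $z,z'$, possibly equal, and is either a *choice node* or a *sampling node*. Each sampling node has a label $\nu$.

Put $\lambda=\delta^4/2$ and $c_0=\frac12\delta^2(c^*-2\mu/3)$. Define functions of the parameters of the data coins by

$$g_x=\begin{cases}
0,&x\text{ terminal},\\
\delta^2\max(g_z,g_{z'}),&x\text{ a choice node},\\
c_0+\lambda\left(y_\nu+\tfrac12P_\nu g_z+g_{z'}\right),&x\text{ a sampling node with label }\nu.
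\end{cases} \tag{4.7}$$

A network is placed in a weighted graph as follows. The terminal node is $\Omega$. A choice node is a state with arcs of reward zero and weight $\delta^2$ to its two successors.

A sampling node $x$ receives a cell of its own and is identified with the state $A_x$ of that cell. The exit $N_x$ is the successor $z$. The exit $J_x$ is a new state with

$$V_{J_x}=\max\{\delta^2V_{z'},\ -\mu/3+V_{U_\nu}\}. \tag{4.8}$$

For each label $\nu$ there is just one pair of states $U_\nu,H_\nu$, with

$$\begin{aligned}
V_{U_\nu}&=\delta^2y_\nu+P_\nu V_{H_\nu},\\
V_{H_\nu}&=\max\Big\{\delta^2V_{S_\nu},\ \max_{x\text{ labelled }\nu}\big(-\mu/3+V_{C_x}\big)\Big\}.
\end{aligned} \tag{4.9}$$

The inner maximum is omitted if no node has label $\nu$. Here $S_*=\Omega$, and the other states $S_\nu$ will be specified in section C.

Each data coin now lies on exactly one arc. All sampling nodes with label $\nu$ send the system through that arc to $H_\nu$. The next theorem shows that an optimal decision maker then returns to the cell from which the system came.

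**Theorem 4.3.** Suppose that every cell is quiet.

(a) The arc to $S_\nu$ is the only optimal arc at $H_\nu$.

(b) If the cells belonging to a node $x$ and its descendants are all fresh, then $V_x=g_x$.

**Proof.** By (4.4), an arc from $H_\nu$ to a quiet cell has value at most $-\mu/3+O(\delta^2)$. The arc to $S_\nu$ has value $O(\delta^2)$. Since $\mu$ is a fixed positive multiple of $\delta$, this proves (a).

Part (b) is proved by induction, beginning at the terminal node. The step for a choice node is immediate. Let $x$ be a sampling node with label $\nu$. By (4.5), it is enough to evaluate $V_{J_x}$ when the cell of $x$ is failed and when it is set.

If it is failed, all cells are quiet. By (a), the second term of (4.8) is $-\mu/3+O(\delta^2)$. The first term is therefore the larger, and the induction hypothesis gives

$$V_{J_x}(\text{failed})=\delta^2g_{z'}. \tag{4.10}$$

If it is set, (4.3) shows that the arc from $H_\nu$ to $C_x$ has value $2\mu/3+O(\delta^2)$, whatever the parameters of the data coins. All other cells are quiet, so this arc is optimal. In (4.3), the value at $N_x=z$ is taken with the cell of $x$ used. The induction hypothesis applies there, because $x$ is not a descendant of $z$. The second term of (4.8) is consequently

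$$c^*-2\mu/3+\delta^2y_\nu+\tfrac12\delta^2P_\nu g_z. \tag{4.11}$$

This is $\mu/3+O(\delta^2)$, so it exceeds the first term and equals $V_{J_x}(\text{set})$. Substituting (4.10) and (4.11) into (4.5) gives (4.7). Q.E.D.

The number $c_0$ has not been evaluated. It is not part of the data of the graph, and it cancels in the differences which follow.

**Theorem 4.4.** Given an expression for $F\in\mathcal F$, one can construct a network with nodes $x,x'$ such that $g_x-g_{x'}=\rho F$ for a constant $\rho>0$.

**Proof.** Let $\mathcal R$ be the class of all differences $g_x-g_{x'}$. It contains zero and is closed under negation. Two networks can be combined by identifying their terminal nodes.

Take two sampling nodes with terminal successors, one labelled $\nu$ and the other $*$. Their difference shows that $\lambda y_\nu\in\mathcal R$.

Suppose $F=g_x-g_{x'}$ and $F'=g_z-g_{z'}$. Two sampling nodes with the same label $\nu$, and with successors $(x,z)$ and $(x',z')$, show that

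$$\lambda\left(\tfrac12P_\nu F+F'\right)\in\mathcal R. \tag{4.12}$$

Choice nodes with successors $(x,x')$, $(x,x)$ and $(x',x')$ show that $\delta^2F^+$ and $\delta^2F$ belong to $\mathcal R$. In particular, $\mathcal R$ is closed under multiplication by each of $\lambda$, $\lambda/2$ and $\delta^2$.

Consider the functions $F$ for which $\rho F\in\mathcal R$ for some product $\rho$ of these three factors. They include every $y_\nu$ and are closed under negation, positive parts and each $P_\nu$. Any two of them, $F$ and $F'$, can be given a common factor $\rho$. Applying (4.12) with the blank label to $\lambda\rho F$ and $(\lambda/2)\rho F'$ gives $(\lambda^2/2)\rho(F+F')\in\mathcal R$. These functions are therefore closed under sums as well, and include all of $\mathcal F$. Each step is an explicit construction. Q.E.D.

### C. A Sampling Loop

It remains to make an optimal decision maker bring each data coin close to any prescribed balanced point with positive probability.

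Give data coin $\nu$ a companion coin, called its *clock*, which pays $2$ on success and $-1$ on failure. The state $S_\nu$ has two arcs. One carries the clock, has weight $1$, and leads to $U_\nu$. The other has reward zero and weight $\delta^2$, and leads to an exit state $X_\nu$.

Let $(a,b)$ be the parameters of the clock and let $P'$ be its operator. When all cells are fresh, Theorem 4.3(a) gives

$$V_{S_\nu}=\max\left\{\frac{2a-b}{a+b}+\delta^2y_\nu+\delta^2P'P_\nu V_{S_\nu},\ \ \delta^2V_{X_\nu}\right\}. \tag{4.13}$$

This is a stopping problem. Each round samples the clock and the data coin once.

For $n\ge3$, define the *window*

$$W(n)=\{(n-1,n-2),\ (n-1,n-1),\ (n,n-1),\ (n,n)\},$$

and put $W(1)=\{(1,1)\}$. From any point of $W(n)$, the point $(n,n)$ can be reached in at most three observations. Every balanced point $(n',n')$ which can be reached in at most three observations has $|n'-n|\le1$.

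**Theorem 4.5.** Suppose that the system is at $S_\nu$, and that all cells, data coin $\nu$ and its clock are fresh. For each $n\ge3$, every optimal strategy has positive probability of leaving for $X_\nu$ with coin $\nu$ in $W(n)$, having sampled only that coin and its clock.

**Proof.** Let the outcomes of the data coin alternate, beginning with a success. After $m$ rounds, both coins have parameter sum $t=m+2$, and $|y_\nu|\le1/t$.

Let $\Lambda_m$ be $t$ times the first term of (4.13) minus $t$ times the second. By Theorem 2.2,

$$\Lambda_m=2a-b+\delta^2t\,(V_{S_\nu}-V_{X_\nu})+O(\delta^2). \tag{4.14}$$

By (2.4) and (2.5), one round changes $t(V_{S_\nu}-V_{X_\nu})$ by $O(1)$. Hence $\Lambda_0=1+O(\delta^2)$. A success of the clock changes $\Lambda$ by $2+O(\delta^2)$, and a failure changes it by $-1+O(\delta^2)$. Take $\delta_0$ so small that each of these three errors is less than $0.1$ in absolute value.

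For the first $2n-6$ rounds, prescribe a success of the clock when the current $\Lambda$ is less than $3/2$, and a failure otherwise. Then

$$0.4<\Lambda_m<3.6\qquad(0\le m\le2n-6).$$

Prescribe failures for the next four rounds. This gives $\Lambda_{2n-2}<0$.

The prescribed outcomes have positive probability. Along them, an optimal strategy must continue whenever $m\le2n-6$, and must leave no later than $m=2n-2$. After $2n-5$, $2n-4$, $2n-3$ or $2n-2$ alternating outcomes, the data coin lies in $W(n)$. Q.E.D.

The arcs of weight $1$ introduced in this chapter all lie on paths of the forms

$$Z\to A\to B\to C\to D,\qquad J\to U\to H\to C\to D,\qquad S\to U\to H\to C\to D.$$

No arc of weight $1$ leaves $D$ or enters $Z$, $J$ or $S$, so no walk contains five of them in succession. All rewards lie in $[-2,2]$ and are rational when $\delta$ is. The constructions therefore meet the requirements of Chapter II.

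## V. THE SELECTION OF AN OPTIMAL ALTERNATIVE

A set of nonnegative integers is *enumerable* if some program lists its members. The theorem of Davis, Putnam, Robinson and Matiyasevich (3, 11) will be used in the following form. From a program listing a set, one can construct a polynomial $q$ with integer coefficients such that a nonnegative integer $n$ is in the set exactly when $q(n,z_1,\dots,z_s)=0$ has a solution in integers.

**Theorem 5.1.** Let $\beta\in(0,1)$ be rational, and let $E_1,E_2$ be disjoint enumerable sets. From $\beta$ and programs listing these sets, one can construct an elementary process with discount factor $\beta$, an initial state $i_0$, and a state $i^*$ with two alternatives, which has the following properties. There are sets $\Gamma_0,\Gamma_1,\dots$ of parameter lists, with $\psi_0\in\Gamma_0$ and with the relation $\psi\in\Gamma_e$ decidable, such that:

(a) For every $e\ge1$, every optimal strategy from $(i_0,\psi_0)$ has positive probability of reaching $i^*$ with $\psi\in\Gamma_e$.

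(b) Let $e\ge0$ and $\psi\in\Gamma_e$. If $e\in E_k$, then $k$ is the only optimal alternative at $(i^*,\psi)$. If $e$ belongs to neither set, both alternatives are optimal.

**Proof.** Apply the quoted theorem to $\{2e+1:e\in E_k\}$, and replace each integer unknown by the difference of two positive unknowns. After adding unused variables if necessary, this gives polynomials $Q_1,Q_2$ in $a_1,\dots,a_d$. For positive $a_1$, the equation $Q_k=0$ has a solution in positive integers $a_2,\dots,a_d$ exactly when $a_1=2e+1$ with $e\in E_k$. When a solution exists, there is one with $a_2,\dots,a_d\ge3$.

Let $F_k$ be the function which Theorem 3.1 associates with $Q_k$, and put

$$\tilde F_k=\prod_{\nu=0}^d\left(I+P_\nu+P_\nu^2+P_\nu^3\right)F_k. \tag{5.1}$$

This is a nonnegative member of $\mathcal F$. It is positive exactly when a point with $F_k>0$ can be reached by at most three observations of each data coin.

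Choose $m\ge5$ with $\delta=\beta^m\le\delta_0$. Theorem 4.4 supplies a network with nodes $x_1,x_2$ such that

$$g_{x_1}-g_{x_2}=\rho(\tilde F_1-\tilde F_2),\qquad\rho>0. \tag{5.2}$$

Take two copies of this network. Let them share data coin 1 and the terminal node, and give each its own data coins $0,2,\dots,d$. Together they form one network. Place it in a weighted graph as in Chapter IV, with a sampling loop for every data coin.

Let $i_0=S_1$, and let the exit of that loop be a new state $i^*$. Join the $d$ loops belonging to copy $k$ in series, the exit of each being the state $S$ of the next. The last exit is node $x_k$ of copy $k$. Alternative $k$ at $i^*$ is an arc of reward zero and weight $\delta$ to the first of these loops. Theorem 2.1 converts the graph into an elementary process with the same optimal alternatives, so the rest of the argument can be made in the graph.

Let $\Gamma_e$ consist of the parameter lists in which coin 1 lies in $W(2e+1)$ and every coin other than coin 1 and its clock is fresh. Then $\psi_0\in\Gamma_0$, and part (a) follows from Theorem 4.5.

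For part (b), fix $\psi\in\Gamma_e$. By (4.13) and Theorem 4.3(b), alternative $k$ leads to the following problem: run $d$ loops in succession, choose when to leave each, and then receive the terminal payoff $g_{x_k}$. When corresponding coins of the two copies are identified, the two problems differ only in their terminal payoffs. The loops do not sample coin 1, so those payoffs are evaluated only at points where coin 1 has its given parameters in $W(2e+1)$.

Suppose $\tilde F_k>0$ at such a point. Then $Q_k=0$ has a positive solution with $|a_1-(2e+1)|\le1$. Since $a_1$ must be odd, it equals $2e+1$, and so $e\in E_k$. If $e$ belongs to neither set, (5.2) therefore shows that the two terminal payoffs agree at every relevant point. Both alternatives are then optimal.

Now suppose $e\in E_1$. Then $\tilde F_2=0$ at every relevant point, so $g_{x_1}\ge g_{x_2}$ there. Choose a solution of $Q_1=0$ with $a_1=2e+1$ and $a_2,\dots,a_d\ge3$, and choose $a_0\ge3$ large enough for (3.1). By (5.1) and (5.2), $g_{x_1}>g_{x_2}$ whenever every data coin $\nu$ lies in $W(a_\nu)$.

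Take an optimal rule for the stopping problem which follows alternative 2. Apply Theorem 4.5 to its loops in turn. With positive probability, this rule finishes with every coin in the stated window. The same rule, used after alternative 1, earns the same rewards in the loops. Its terminal payoff is never smaller, and is strictly larger with positive probability. Alternative 1 is therefore strictly better. The case $e\in E_2$ is symmetric. Q.E.D.

Number all programs without input as $1,2,\dots$, and let $T_k$ be the set of numbers of those which halt with output $k$, for $k=1,2$. A *separator* is a function from program numbers to $\{1,2\}$ which equals $k$ on $T_k$. No separator is computable. If one were, the recursion theorem would give a program which calculates the separator at its own number and halts with the other output.

**Corollary 5.2.** Fix a rational $\beta\in(0,1)$. Consider as input an elementary process with this discount factor, together with a starting state, all coins being fresh.

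(a) The question whether alternative 1 is optimal is $\Pi^0_1$-complete.

(b) No algorithm halts on every input and names the optimal alternative whenever that alternative is unique. In particular, no algorithm always selects an optimal alternative.

**Proof.** By (2.3), the inputs for which alternative 1 is not optimal can be enumerated. The question is therefore in $\Pi^0_1$.

Given a program, let $E_k=\{0\}$ if it halts with output $k$, and let $E_k$ be empty otherwise. Programs listing these sets can be written without knowing which case holds. Apply Theorem 5.1 and start the process at $(i^*,\psi_0)$. Alternative 1 fails to be optimal exactly when the given program halts with output 2, which proves (a). An algorithm as in (b) would compute a separator. Q.E.D.

This answers the question left by Wolf's Theorem 5.7. Consider any test which can be carried out at each depth $n$ and never certifies a nonoptimal alternative. There are elementary processes for which it succeeds at no depth. Nor can it be guaranteed to succeed within a computable depth on those elementary processes whose optimal first alternative is unique. Otherwise one could run it to that depth, name an arbitrary alternative if it failed, and contradict part (b). No improvement of the upper and lower bounds can remove these limitations.

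The difficulty remains when the process is fixed in advance. Call a strategy *computable* if an algorithm, given a finite history, calculates the probabilities of the next alternatives to any requested accuracy. An *oracle* for a strategy supplies such approximations.

**Theorem 5.3.** For every rational $\beta\in(0,1)$, there is an elementary process with discount factor $\beta$ and a fixed initial state which has the following properties.

(a) None of its optimal strategies is computable.

(b) From an oracle for any one of its optimal strategies, one can compute an optimal alternative at every generalized state, with rational parameters, of every rational process.

(c) An oracle computes some optimal strategy for this process if and only if it computes a separator.

**Proof.** Apply Theorem 5.1 with $E_k=T_k$, and suppose that an oracle for an optimal strategy is given.

For $e\ge1$, search for a finite history which ends at $i^*$ with $\psi\in\Gamma_e$ and has positive probability under the strategy. The probability of each history can be approximated with the oracle, so its positivity can eventually be verified. A search which interleaves these calculations over all histories ends, by Theorem 5.1(a).

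Calculate, with error less than $1/4$, the probability that the strategy chooses alternative 1 after this history. Output 1 if the approximation exceeds $1/2$, and output 2 otherwise. By Theorem 5.1(b), the true probability is one if $e\in T_1$ and zero if $e\in T_2$. This procedure computes a separator, which proves (a) and one direction of (c).

Conversely, suppose that a separator is given. Consider two alternatives at a generalized state of any rational process. Using (2.3), write a program which approximates their values until one is shown to be strictly better, and then outputs 1 or 2 accordingly. The separator, evaluated at this program, names an alternative at least as good as the other. If one is strictly better, it must name that one; if they are equal, either answer is correct.

Successive comparisons give an optimal alternative, and using one at every generalized state gives an optimal strategy. This proves the other direction of (c) and, together with the first part of the proof, part (b). Q.E.D.

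By (2.3), one can always compute an alternative within $\varepsilon(1-\beta)$ of the maximum in (2.2). Doing so at every step gives a strategy within $\varepsilon$ of optimal. Theorem 5.3 shows that $\varepsilon$ cannot be replaced by zero, even with deterministic transitions and independent uniform priors.

The construction uses rewards of very different sizes and a graph which restricts the order of sampling. It does not settle the corresponding question for bandits with nonnegative switching costs, in which the current arm may always be repeated without charge. It also leaves open whether one can decide if a single value $v_i(\psi)$ exceeds a given rational number.

## VI. LITERATURE CITED

1. Banks, J. S. and Sundaram, R. K. Switching costs and the Gittins index. Econometrica 62: 687-694. 1994.

2. Blackwell, D. Discounted dynamic programming. Annals of Mathematical Statistics 36: 226-235. 1965.

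3. Davis, M. Hilbert's tenth problem is unsolvable. American Mathematical Monthly 80: 233-269. 1973.

4. Gittins, J. C. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society, Series B 41: 148-177. 1979.

5. Guha, S. and Munagala, K. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525. 2013.

6. Howard, R. A. Dynamic programming and Markov processes. Cambridge, Massachusetts, The M.I.T. Press. 1960.

7. Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. Proceedings of the 26th International Conference on Machine Learning: 513-520. 2009.

8. Leike, J. and Hutter, M. On the computability of AIXI. arXiv:1510.05572. 2015.

9. Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence 147: 5-34. 2003.

10. Martin, J. J. Bayesian decision problems and Markov chains. New York, John Wiley and Sons. 1967.

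11. Matiyasevich, Yu. V. Enumerable sets are Diophantine. Soviet Mathematics Doklady 11: 354-358. 1970.

12. Nachbar, J. H. and Zame, W. R. Non-computable strategies and discounted repeated games. Economic Theory 8: 103-122. 1996.

13. Silver, E. A. Markovian decision processes with uncertain transition probabilities or rewards. Technical Report No. 1, Operations Research Center, Massachusetts Institute of Technology. 1963.

14. Suilen, M. and Pérez, G. A. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698. 2026.

15. van der Meyden, R. and Patra, M. K. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003. 2015.

16. Wolf, F. K. Markovian decision processes with uncertain rewards. Ph.D. dissertation. Ames, Iowa, Iowa State University. 1970.

17. Zhang, T., Johansson, K., and Li, N. Multi-armed bandit learning on a graph. arXiv:2209.09419. 2022.
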